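# LIMITS OF DIVERSITY-PRESERVING RLVR VIA BREGMAN PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information projection under β-Bregman divergences has been proposed as a target for Reinforcement Learning with Verifiable Rewards (RLVR), with β controlling the diversity of correct responses. We determine how far this control extends for one prompt, binary rewards and unrestricted policies. First, we consider length-$L$ responses under a *regular* base policy: its accuracy is bounded below, and the log-probability of its correct responses concentrates at a distance linear in $L$ from both the mode and the uniform level. We prove a sharp phase transition at $|\beta-1|\asymp\log L/L$. Inside this window, the projection agrees asymptotically with the KL projection on correct responses. Outside it, the added mass goes to responses that the base policy almost never produces: nearly uniform ones if $\beta>1$, and nearly modal ones if $\beta<1$. Second, for every smooth separable Bregman divergence, we give upper and lower bounds on the worst-case number of verifier calls needed to sample the projection. They match up to polynomial factors in the error, a small shift of the target accuracy and a factor of two in the number $K$ of responses. At fixed accuracy levels and error, KL needs $O(1)$ calls and every fixed $\beta\ne1$ needs $\Theta(K)$. Finally, we characterize the separable geometries that favor rare responses and need only polylogarithmically many calls in $K$. On regular base policies, each of them adds a vanishing amount of entropy per token to the correct responses.

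## 1 INTRODUCTION

RLVR raises the accuracy of a language model, but it can narrow the set of correct responses that the model produces (Yue et al., 2025). Hou et al. (2026) respond by aiming at the policy closest to the base model among those of a given accuracy. Their method, β-Bregman Policy Optimization (βBPO), measures closeness by a β-Bregman divergence. The choice $\beta=1$ is KL and keeps the ratios among correct responses, while $\beta>1$ moves mass toward the rare ones. They prove that the exact flow attains the minimum divergence at every reward level, and that the sampled update approaches this flow as the group size grows.

These guarantees hold the number of responses fixed. For a language model, that number is exponential in the response length, and both the target and the cost of reaching it may change character. This leads us to ask: *How far from KL can the geometry move before its projection becomes degenerate or unreachable?*

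We answer this for a single prompt with binary rewards and no restriction on the policy class. We **firstly** describe the β-projection on correct responses, uniformly over all real β, for regular base policies (Definition 3.2). Up to vanishing error, it is a rescaled copy of the base policy plus a *condensate* on extreme responses. We find the weight of each part, and hence the location and shape of the transition at $|\beta-1|\asymp\log L/L$ (Theorem 3.4). Even in the critical window, β only changes the weights of these two parts.

We **further** bound the worst-case number of verifier calls for every smooth separable Bregman divergence in terms of one explicit quantity (Theorem 3.5). The lower bound applies to every algorithm, even one that knows the entire base policy. For fixed accuracy levels, error and vocabulary size $V$, polynomially many calls in $L$ suffice exactly when $|\beta-1|\le(\log\log L+O(1))/(L\log V)$. For fixed $\beta\ne1$, even a constant-factor approximation of the minimum divergence needs $\Omega(K)$ calls in the worst case.

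**Finally**, we ask whether another potential would do better. Among separable geometries that favor rare responses, polynomial cost is equivalent to having a metric within a factor $O(\log\log(1/x))$ of the KL metric at probability $x$. On regular base policies, such a geometry adds only $O(\sqrt{L\log L})$ nats to the entropy of the correct responses (Corollary 3.8).

## 2 PRELIMINARIES

**Single-Context Model** There are $K$ responses, a base policy $\pi^0$ with full support, and a verifier $r:[K]\to\{0,1\}$. The correct and incorrect sets $\mathcal C$ and $\mathcal B$ are nonempty. The base accuracy is $q_0=\pi^0(\mathcal C)$, and $\rho^0=\pi^0(\cdot\mid\mathcal C)$. Strings of $L$ tokens over a vocabulary of size $V$ give $K=V^L$. Logarithms are natural. Statement numbers for Hou et al. (2026) follow their conference submission.

**Bregman Projection** A *potential* is a $C^2$ function $\varphi$ on $(0,1]$ with $\varphi''>0$, extended to $0$ by its possibly infinite limit. Write $\chi=\varphi'$.

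**Definition 2.1** (Projection; Bregman, 1967; Csiszár, 1975). *Let $d(y,x)=\varphi(y)-\varphi(x)-\chi(x)(y-x)$ and $\mathrm D_\varphi(\pi\|\pi^0)=\sum_i d(\pi_i,\pi_i^0)$. For $q\in(q_0,1)$, the projection $\pi^{\varphi,q}$ minimizes $\mathrm D_\varphi(\pi\|\pi^0)$ subject to $\pi(\mathcal C)=q$.*

The β-Bregman divergence $\mathrm D_\beta$ has $\varphi''(x)=x^{\beta-2}$, and we denote its projection by $\pi^{\beta,q}$. This is the point of accuracy $q$ on the path of Hou et al. (2026, Proposition 3.4). Throughout,
$$\theta=\beta-1,\qquad t=|\beta-1|.$$

Let $F_a(x)$ minimize $d(y,x)-ay$ over $y\in[0,1]$. Thus $F_a(x)=\chi^{-1}(\chi(x)+a)$, clipped to $[0,1]$. This function is continuous and nondecreasing in $a$ and in $x$. We set $F_{-\infty}=0$. By Lemma D.1, there are $a>0>a'$ such that
$$\pi^{\varphi,q}_i=F_a(\pi_i^0)\quad(i\in\mathcal C),\qquad \pi^{\varphi,q}_j=F_{a'}(\pi_j^0)\quad(j\in\mathcal B).\tag{1}$$

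**Verifier Calls** Fix $0<p<q<1$. A verifier is *admissible* if its base accuracy lies in $[p,q)$. An algorithm knows $\pi^0,\varphi,p,q$ and may call the verifier adaptively on any $N$ responses.

- A *sampler* outputs one response. Its error is the total variation distance between the law of that response and $\pi^{\varphi,q}$.
- A *learner* outputs a policy $\hat\pi$. Its error is $\mathbb E\,\mathrm{TV}(\hat\pi,\pi^{\varphi,q})$.

Drawing a response from $\hat\pi$ turns a learner into a sampler with no larger error. Running βBPO for $T$ steps with group size $G$ is a learner with $N=GT$, provided its features use no other information about the verifier.

## 3 LIMITS OF THE INFORMATION PROJECTION PRINCIPLE

We first study the exact target and then the cost of reaching it. All proofs are in Appendices C and D.

### 3.1 The β-Projection Condenses on Long Responses

For $\beta\ne1$, there is a ceiling on how much a given response can gain. Let $\pi^0_{\max}=\max_{i\in\mathcal C}\pi^0_i$.

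**Lemma 3.1** (Gain ceiling). *For every instance, $\beta\neq1$ and $q\in(q_0,1)$, there is $s\in(0,1]$ such that for all $i\in\mathcal C$,*
$$\frac{\pi_i^{\beta,q}}{\pi_i^0}=\begin{cases}\big(1+s\,(|\mathcal C|\pi_i^0)^{-t}\big)^{1/t},&\beta>1,\\[2pt] \big(1-s\,(\pi_i^0/\pi^0_{\max})^{t}\big)^{-1/t},&\beta<1.\end{cases}\tag{2}$$

A response gains almost nothing if it is far more likely than $1/|\mathcal C|$ when $\beta>1$, or far less likely than the mode when $\beta<1$. The next definition describes base policies whose typical responses are far from both extremes. Write $S_i=-\log\pi_i^0$ for the surprisal.

**Definition 3.2** (Regular family). *A sequence of instances indexed by $L$ is regular if there are a constant $A\ge1$ and numbers $H=H_L$ such that, for all large $L$:*

1. *$q_0\ge1/A$ and $\log|\mathcal C|\le AL$;*
2. *$\rho^0(|S-H|\ge u)\le A e^{-u^2/(AL)}$ for all $u\ge0$;*
3. *the gaps $\Gamma_+=\log|\mathcal C|-H$ and $\Gamma_-=H-\min_{i\in\mathcal C}S_i$ are at least $L/A$.*

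Section 4 gives an example. We begin with a fixed β.

**Proposition 3.3** (Fixed β). *For a regular family and fixed $\beta\ne1$, the following hold as $L\to\infty$, uniformly in $q\in(q_0,1)$.*

- *If $\beta>1$, then $\sum_{i\in\mathcal C}\big|\pi_i^{\beta,q}-\pi_i^0-(q-q_0)/|\mathcal C|\big|\to0$.*
- *If $\beta<1$, then $\sum_i|\pi_i^{\beta,q}-\pi_i^0|\to0$, where the sum is over correct responses with $\pi_i^0\le e^{-1/L}\pi^0_{\max}$.*

So every fixed $\beta>1$ has the same limit on $\mathcal C$. It leaves typical correct responses unchanged and obtains the additional accuracy from uniformly random accepted strings.

One might hope to avoid this by tuning β with the length. The next theorem covers every such tuning. Put $\ell=L/\sqrt{\log L}$ and define the *extreme set* and its gap by
$$(\mathcal E,\Gamma)=\begin{cases}\big(\{i\in\mathcal C:\pi_i^0\le1/|\mathcal C|\},\ \Gamma_+\big),&\beta>1,\\ \big(\{i\in\mathcal C:\pi_i^0\ge e^{-\ell}\pi^0_{\max}\},\ \Gamma_-\big),&\beta<1.\end{cases}$$
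By regularity, $\rho^0(\mathcal E)\le e^{-\Omega(L)}$.

**Theorem 3.4** (Phase transition). *For a regular family, let*
$$\kappa=\frac{e^{-t\Gamma}}{t},\qquad w=\min\{q,\ q_0e^{\kappa}\}.$$
*As $L\to\infty$, uniformly over $\beta\ne1$ and $q\in(q_0,1)$,*
$$\sum_{i\in\mathcal C\setminus\mathcal E}\big|\pi_i^{\beta,q}-w\rho_i^0\big|\to0,\qquad \pi^{\beta,q}(\mathcal E)=q-w+o(1).\tag{3}$$
*If $\beta>1$ and $q-w$ stays bounded away from zero, then $\pi^{\beta,q}(\cdot\mid\mathcal E)$ has entropy $\log|\mathcal C|-o(L)$.*

On correct responses, the path therefore follows the KL projection until the accuracy reaches $q_0e^\kappa$. After that, all further mass goes to $\mathcal E$. Substituting into $\kappa$ gives three regimes, for fixed $\delta\in(0,1)$ and $u\in\mathbb R$.

| Distance from KL | Limit of $\kappa$ | Weight $w$ of $\rho^0$ |
|---|---|---|
| $t\Gamma\le(1-\delta)\log L$ | $\infty$ | $q$, as for KL |
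| $t\Gamma=\log\Gamma-\log\log\Gamma+u$ | $e^{-u}$ | $\min\{q,\ q_0\exp(e^{-u})\}+o(1)$ |
| $t\Gamma\ge(1+\delta)\log L$ | $0$ | $q_0+o(1)$ |

The transition occurs at distance of order $\log L/L$ from KL and has width of order $1/L$. No choice of β gives a non-negligible reweighting *within* the typical correct responses.

### 3.2 The Cost of Reaching a Projection

We now drop regularity and allow any potential. Define
$$\bar a=\sup\Big\{a\ge0:\ \exists\,m\le K,\ x_1,\dots,x_m>0,\ \sum_ix_i=p,\ \sum_iF_a(x_i)\le q\Big\},$$
$$R(K,q)=\max_{1/K\le x\le1}\frac{F_{\bar a}(x)}{x}.\tag{4}$$
The number $\bar a$ bounds the multiplier of every admissible instance. It is finite because some $x_i$ is at least $p/K$. The number $R$ is the largest amplification that this multiplier can produce.

The upper bound uses importance resampling with fitted multipliers.

> **Algorithm 1** Projection Sampler
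>
> **Require:** $\pi^0$, $\varphi$, $p$, $q$, budget $N$.
>
> 1. Draw $I_1,\dots,I_N$ independently from $\mu_i=(\pi_i^0+1/K)/2$ and verify them.
> 2. Set $W_c(i)=F_c(\pi_i^0)/\mu_i$ and $m_{\mathcal S}(c)=N^{-1}\sum_{g:I_g\in\mathcal S}W_c(I_g)$ for $\mathcal S\in\{\mathcal C,\mathcal B\}$.
> 3. Choose $\hat a\in[0,\bar a]$ minimizing $|m_{\mathcal C}(\hat a)-q|$.
> 4. Choose $\hat a'\in[-\infty,0]$ minimizing $|m_{\mathcal B}(\hat a')-(1-q)|$.
> 5. **return** $I_g$ with probability proportional to $W_{\hat a}(I_g)$ if it is correct and to $W_{\hat a'}(I_g)$ otherwise. If all weights vanish, return $I_1$.

Let $N^\star(K)$ be the least budget with which some sampler has error at most $\varepsilon$, for every base policy on $K$ responses and every admissible verifier.

**Theorem 3.5** (Verifier complexity). *For every potential, $K\ge2$, $0<p<q<1$ and $0<\varepsilon<(q-p)/2$,*
$$\frac{\varepsilon(1-p)}8\,R\big(\lfloor K/2\rfloor,\,q-2\varepsilon\big)-2\ \le\ N^\star(K)\ \le\ \Big\lceil\frac{4R(K,q)}{\varepsilon^2}\Big\rceil .$$
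*The lower bound also holds for learners, even with one known base policy and a known class of at most $K$ verifiers. Conversely, for any known class $\mathcal R$ of admissible verifiers, some learner has error at most $\varepsilon$ with $\lceil 6R(K,q)\varepsilon^{-1}\log(2|\mathcal R|/\varepsilon)\rceil$ calls.*

For the β family, $R$ has a closed form. In the remaining statements, $p,q,\varepsilon$ are fixed as in Theorem 3.5.

**Corollary 3.6** (The β family). *For $\beta=1$, $R(K,q)=\min\{K,q/p\}$. For $\beta\ne1$,*
$$R(K,q)=\min\Big\{K,\ \big(1+K^{t}\,|q^{\theta}-p^{\theta}|\big)^{1/t}\Big\}.\tag{5}$$
*Consequently:*

1. *$N^\star=O(1)$ for $\beta=1$, and $N^\star=\Theta(K)$ for each fixed $\beta\ne1$.*
2. *If $K^t\to\infty$ and $tK^t\to0$, then $\log\frac{q-2\varepsilon}{p}-o(1)\le K^{-t}\log N^\star\le\log\frac qp+o(1)$.*
3. *For $K=V^L$ with $V\ge2$ fixed, $N^\star\le L^{O(1)}$ if and only if $t\le(\log\log L+O(1))/(L\log V)$.*

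In the second regime, the cost is doubly exponential in $tL$. Replacing total variation by the divergence value does not remove the obstruction.

**Proposition 3.7** (Approximate minimum divergence). *Fix $\beta\ne1$. There is $c=c(\beta,p,q)>0$ such that, whenever $1\le N\le cK$, some base policy and some class of at most $K$ admissible verifiers have the following property. If an $N$-call learner has expected accuracy at least $q$ on every verifier in the class, then on one of them*
$$\mathbb E\,\mathrm D_\beta(\hat\pi\|\pi^0)\ \ge\ c\,(K/N)^{|\beta-1|}\ \mathrm D_\beta(\pi^{\beta,q}\|\pi^0).$$

Lastly, call a potential *equalizing* if $x\varphi''(x)$ is nondecreasing. Its projection multiplies rarer correct responses by at least as much as more common ones. The β-potential is equalizing exactly when $\beta\ge1$.

**Corollary 3.8** (All equalizing geometries). *For a fixed equalizing potential, $N^\star(K)\le(\log K)^{O(1)}$ if and only if*
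$$\liminf_{x\downarrow0}\ x\varphi''(x)\,\log\log(1/x)>0.\tag{6}$$
*If (6) holds, then on every regular family and at every target accuracy, the entropy of $\pi^{\varphi,q}(\cdot\mid\mathcal C)$ exceeds that of $\rho^0$ by at most $O(\sqrt{L\log L})$.*

Condition (6) still allows a strict preference for rare responses. The potential of $\mathrm{KL}+\mathrm D_2$ has $x\varphi''(x)=1+x$, and Appendix C.7 shows that it has $R\le(q/p)e^{q-p}$ for every $K$.

## 4 EXAMPLES

This section evaluates the formulas above. We ran no training experiments.

### 4.1 Example 1: Independent Tokens

Let the tokens be independent with a fixed, nonuniform, full-support law. Let $h$ be its entropy and $h_\infty$ its min-entropy. The verifier accepts when the last token equals a fixed answer.

Under $\rho^0$, the surprisal is a constant plus a sum of $L-1$ bounded independent variables. Hoeffding's inequality gives condition 2 of Definition 3.2, and
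$$\Gamma_+=L(\log V-h)+O(1),\qquad \Gamma_-=(L-1)(h-h_\infty).$$
The family is therefore regular. To first order, the window in which the projection agrees with KL on $\mathcal C$ is
$$-\frac{\log L}{L(h-h_\infty)}<\beta-1<\frac{\log L}{L(\log V-h)}.$$
For fixed $\beta>1$, the added mass goes to uniformly random tokens followed by the answer. For fixed $\beta<1$ and a unique most likely token, it goes to one string, which repeats that token and then answers.

### 4.2 Example 2: Language-Model Scale

Take $L=3072$, a generation length used by Hou et al. (2026), and $V=1.5\times10^5$. Suppose the verifier accepts any 3000 tokens followed by a correctly formatted answer, so that $\log|\mathcal C|>35{,}700$.

Lemma 3.1 needs no regularity. At $\beta=1.5$, it shows that every correct response with surprisal at most $30{,}000$ nats has a relative gain below $10^{-1200}$, at every target accuracy.

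For $p=1/4$ and $q=3/4$, formula (5) gives the following approximate values.

| $\beta-1$ | $0$ | $10^{-5}$ | $10^{-4}$ | $10^{-3}$ | $0.5$ |
|---|---|---|---|---|---|
| $R$ | $3$ | $4.9$ | $10^{18.5}$ | $10^{12941}$ | $10^{15900}$ |

By contrast, a task with 64 outcomes, such as their Hyper-grid, has $R\le64$ for every β.

## 5 CONCLUSIONS

On regular long responses, the β-projection either agrees with KL on the correct set or sends part of its mass to extreme responses. In the worst case, every fixed $\beta\ne1$ needs a number of verifier calls proportional to the size of the response space. Other equalizing separable potentials cannot combine polynomial cost with a constant gain in entropy per token on regular families.

Our results concern projections over whole responses, for one prompt and binary rewards. Theorem 3.4 needs regularity, which we have not tested on trained models. The results do not contradict the empirical gains of representation-based βBPO, and they do not rule out useful projections over a small number of solution classes.

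## A RELATED WORKS

### A.1 KL Projection Has Well-Understood Targets

Dymetman (2026) analyzes the KL projection for binary rewards and its behavior under misspecification. Yang et al. (2024) study KL-constrained alignment as the sequence length grows. Foster et al. (2025) and Shu et al. (2026) relate the cost of KL-regularized training to the coverage of the base model. These works keep the geometry fixed at KL.

### A.2 Other Bregman Geometries Change the Update

Yuan et al. (2026) regularize group-based training with token-level Bregman divergences. Block et al. (2026) use Bregman tilting during decoding, and observe that power mirror maps rescale a token's update by a power of its probability. These token-level constructions differ from the response-level projection studied here.

## B DISCUSSION AND COMPARISON WITH EXISTING WORKS

Firstly, the closest work is Hou et al. (2026). Their Lemmas F.2 and F.3 give the closed-form path and its limit for a fixed action set, and Lemma 3.1 is a short consequence of that closed form. Their Theorem F.5 gives convergence with constants that depend on $K$ and on the smallest probability. Corollary 3.6 shows that for $\beta\ne1$, no algorithm can approximate the projection with $o(K)$ rollouts in the worst case. Proposition 3.7 shows the same for a constant-factor version of their minimum-divergence guarantee.

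Secondly, condensation through a saturating multiplier is the classical mechanism of the ideal Bose gas. Singular components are also known in infinite-dimensional maximum-entropy problems, including Burg's entropy, which corresponds to $\beta=0$ (Borwein & Lewis, 1993). To our knowledge, the two-sided threshold in the response length and the weight $\min\{q,q_0e^\kappa\}$ are new.

Lastly, Chatterjee & Diaconis (2018) and Block & Polyanskiy (2023) determine sampling costs from the density ratio between a target and a given proposal. In Theorem 3.5, the target depends on an unknown verifier and the algorithm may query any response. We borrow the idea of fitting a normalizer from samples from Huang et al. (2025), and the consistent-learner bound from Blumer et al. (1987). The search argument in Lemma D.2 is standard. Our contribution is the quantity (4), with bounds on both sides for every potential, and its consequences.

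## C PROOFS OF MAIN RESULTS

In C.1–C.3, we write $\pi=\pi^{\beta,q}$.

### C.1 Proof of Lemma 3.1

Since $a>0$ and $q<1$, no clipping occurs on $\mathcal C$ in (1). Hence $\pi_i^\theta=(\pi_i^0)^\theta+\theta a$.

If $\beta>1$, set $s=ta|\mathcal C|^t$. Every correct response has $\pi_i\ge(ta)^{1/t}$, so $s\le1$. If $\beta<1$, set $s=ta(\pi^0_{\max})^t$. Positivity of $\pi_i^{-t}$ at the mode gives $s<1$. Dividing by $(\pi_i^0)^\theta$ gives (2). □

**Notation for regular families.** Condition 3 gives $0\le H\le\log|\mathcal C|$, so $L/A\le\Gamma\le AL$. Put
$$\xi_i=\operatorname{sign}(\theta)(S_i-H),\qquad b=s\kappa,\qquad y_i=se^{t(\xi_i-\Gamma)}=tbe^{t\xi_i}.$$
With $\Lambda_i=\log(\pi_i/\pi_i^0)\ge0$, equation (2) reads
$$\Lambda_i=\theta^{-1}\log\big(1+\operatorname{sign}(\theta)\,y_i\big).\tag{7}$$
This is increasing in $\xi_i$, and
$$\Lambda_i\le\frac{y_i}t\quad(\beta>1),\qquad \Lambda_i\le\frac{y_i}{t(1-y_i)}\quad(\beta<1).\tag{8}$$
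For $\beta>1$, we have $\mathcal E=\{\xi\ge\Gamma\}$ and
$$|\mathcal C|\,\pi_i=\big(e^{t(\Gamma-\xi_i)}+s\big)^{1/t}.\tag{9}$$
For $\beta<1$, every correct response has $\xi_i\le\Gamma$, and $\mathcal E=\{\xi\ge\Gamma-\ell\}$. All sets defined through $\xi$ are subsets of $\mathcal C$.

### C.2 Proof of Proposition 3.3

On $\mathcal P=\{\xi\le\Gamma/2\}$, we have $y_i\le e^{-t\Gamma/2}$, so $\Lambda_i\to0$ uniformly. Therefore $\sum_{\mathcal P}|\pi_i-\pi_i^0|\to0$. Regularity gives $\pi^0(\mathcal C\setminus\mathcal P)\le Ae^{-2cL}$ with $c=1/(8A^3)$.

Let $\beta<1$. If $\pi_i^0\le e^{-1/L}\pi^0_{\max}$, then (2) bounds $\pi_i/\pi_i^0$ by $(1-e^{-t/L})^{-1/t}=O(L^{1/t})$. The responses of this kind outside $\mathcal P$ thus have vanishing mass under both policies. This proves the second claim.

Let $\beta>1$, and put $\mathcal M=\{\Gamma/2<\xi<\Gamma+cL\}$ and $\mathcal U=\{\xi\ge\Gamma+cL\}$. On $\mathcal M$, equation (7) gives $\Lambda_i\le cL+t^{-1}\log2$, so $\pi(\mathcal M)\to0$. Moreover,
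$$|\mathcal P|\le e^{H+\Gamma/2}=o(|\mathcal C|),\qquad |\mathcal M|\le|\mathcal C|e^{cL}\pi^0(\mathcal M)=o(|\mathcal C|).$$
On $\mathcal U$, equation (9) gives $|\mathcal C|\pi_i=s^{1/t}+o(1)$ uniformly. Since $\pi(\mathcal U)=q-q_0+o(1)$ and $|\mathcal U|/|\mathcal C|\to1$, we get $s^{1/t}=q-q_0+o(1)$. Summing over the three sets proves the first claim. □

### C.3 Proof of Theorem 3.4

It suffices to treat an arbitrary sequence $(\beta_L,q_L)$. Constants depend only on $A$. Let $\mathcal T=\{|\xi|\le L^{3/4}\}$. Then $\rho^0(\mathcal C\setminus\mathcal T)\le Ae^{-\sqrt L/A}$, and $\mathcal T$ is disjoint from $\mathcal E$ for large $L$.

**Step 1: $b$ is bounded, and $\Lambda_i=b+o(1)$ uniformly on $\mathcal T$.**

Suppose $t\ge L^{-4/5}$. On $\mathcal T$, both $y_i\le e^{-t\Gamma/2}$ and $y_i/t\le L^{4/5}e^{-L^{1/5}/(2A)}$ tend to zero. So $\Lambda_i\to0$ by (8). Also $b\le\kappa\to0$.

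Suppose $t<L^{-4/5}$. Then $e^{t\xi_i}=1+o(1)$ on $\mathcal T$. Since $\pi^0(\mathcal T)\ge1/(2A)$, some $i\in\mathcal T$ has $\Lambda_i\le\log(2A)$. For that response, (7) gives $be^{t\xi_i}=(e^{\theta\Lambda_i}-1)/\theta=O(1)$. Thus $b=O(1)$, and expanding (7) gives $\Lambda_i=b+o(1)$ on all of $\mathcal T$.

Fix a constant $b_0\ge b$. We have shown that
$$\sum_{i\in\mathcal T}|\pi_i-q_0e^b\rho_i^0|\to0.\tag{10}$$

**Step 2: three uniform bounds.** For large $L$,
$$tb=o(1),\qquad s/t\le\ell,\qquad se^{-t\ell}\le1/2.\tag{11}$$
The first follows from $tb\le\min\{tb_0,e^{-tL/A}\}$. If $t\ge1/\ell$, the other two follow from $s\le1$. If $t<1/\ell$, then $s/t=be^{t\Gamma}\le b_0e^{A\sqrt{\log L}}=o(\ell)$, and so $s=o(1)$.

**Step 3: the mass outside $\mathcal T\cup\mathcal E$ vanishes.** There are three regions.

- Suppose $\xi_i<-L^{3/4}$. Monotonicity of (7) and Step 1 give $\Lambda_i=O(1)$. The base mass of this region tends to zero.
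- Suppose $L^{3/4}<\xi_i\le\Gamma/4$. By (11),
$$y_i\le(tb)^{3/4}s^{1/4}=o(1),\qquad y_i/t\le b^{3/4}(s/t)^{1/4}=O(L^{1/4}).$$
Hence $\Lambda_i=O(L^{1/4})$, while the base mass is at most $Ae^{-\sqrt L/A}$.
- Suppose $\xi_i>\Gamma/4$ and $i\notin\mathcal E$. Then $y_i\le s$ if $\beta>1$, and $y_i\le se^{-t\ell}\le1/2$ if $\beta<1$. By (8) and (11), $\Lambda_i\le2\ell=o(L)$. The base mass is $e^{-\Omega(L)}$.

Each region has vanishing mass under $\pi$. With (10), this yields
$$q=q_0e^b+\pi(\mathcal E)+o(1).\tag{12}$$

**Step 4: if $t\to0$ and $s\le1-\delta$ for a fixed $\delta>0$, then $\pi(\mathcal E)\to0$.**

If $\beta<1$, then $y_i\le s$, so $\Lambda_i\le\ell/\delta=o(L)$. The claim follows from $\pi^0(\mathcal E)\le e^{-\Omega(L)}$.

If $\beta>1$, split $\mathcal E$ in two. By (9), the responses with $e^{t(\Gamma-\xi_i)}\le\delta/2$ have total mass at most $(1-\delta/2)^{1/t}\to0$. The others have $y_i\le2s/\delta$. They satisfy $\Lambda_i\le2\ell/\delta=o(L)$, so their mass also vanishes.

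**Step 5: the weight.** Equation (12) and $b\le\kappa$ give $q_0e^b\le w+o(1)$. Suppose that $q_0e^b\le w-\eta$ along a subsequence, for some fixed $\eta>0$. Then $\pi(\mathcal E)\ge\eta-o(1)$ by (12).

On the other hand, $e^\kappa-e^b\ge\eta$, so $\kappa\ge b+\eta'$ with $\eta'=\log(1+\eta e^{-b_0})$. The bound $\kappa\ge\eta'$ forces $t\to0$, and $s=b/\kappa\le b_0/(b_0+\eta')<1$. This contradicts Step 4. Thus $q_0e^b=w+o(1)$, and (3) follows from (10), (12) and Step 3.

For the last assertion, $w<q$ implies $\kappa\le\log A$, which forces $tL\to\infty$. By (9), $\pi_i\le2^{1/t}/|\mathcal C|$ on $\mathcal E$. Since $\pi(\mathcal E)$ is bounded below, the conditional entropy is at least $\log|\mathcal C|-t^{-1}\log2-O(1)=\log|\mathcal C|-o(L)$. It is also at most $\log|\mathcal C|$. □

### C.4 Proof of Theorem 3.5

**A density bound.** Write $R=R(K,q)\ge1$ and $\pi=\pi^{\varphi,q}$. For an admissible verifier, the numbers $x_i=\pi_i^0p/q_0$, $i\in\mathcal C$, sum to $p$. They satisfy $\sum_iF_a(x_i)\le q$ for the multiplier $a$ in (1). Hence $a\le\bar a$. Since also $a'<\bar a$, monotonicity gives, for every response,
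$$\pi_i\le F_{\bar a}\big(\max\{\pi_i^0,1/K\}\big)\le2R\mu_i.\tag{13}$$

**The sampler.** Let $\nu$ be the random measure that gives $I_g$ the weight $W_a(I_g)/N$ if it is correct, and $W_{a'}(I_g)/N$ otherwise. Then $\mathbb E\nu=\pi$. Define $\hat\nu$ in the same way with $\hat a,\hat a'$, and let $\bar\nu$ be the output law given the draws. Put
$$\Delta=|m_{\mathcal C}(a)-q|+|m_{\mathcal B}(a')-(1-q)|.$$

The range of $m_{\mathcal C}$ on $[0,\bar a]$ is an interval containing $m_{\mathcal C}(a)$. Thus $m_{\mathcal C}(\hat a)$ lies between $m_{\mathcal C}(a)$ and $q$. The same reasoning applies to $\mathcal B$. Within each reward set, all weights move in the same direction when the multiplier changes. Therefore
$$\|\hat\nu-\nu\|_1\le\Delta,\qquad\|\bar\nu-\hat\nu\|_1=\big|1-\|\hat\nu\|_1\big|\le\Delta.$$

It follows that $\mathrm{TV}(\mathbb E\bar\nu,\pi)\le\mathbb E\Delta$. By (13), the two empirical means have variances at most $2Rq/N$ and $2R(1-q)/N$. Hence $\mathbb E\Delta\le2\sqrt{R/N}$, which proves the upper bound on $N^\star$.

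**The learner.** Verify $N$ draws from $\mu$, choose any consistent $\hat r\in\mathcal R$, and output its projection $\hat\pi$. Let $Z=\{i:\hat r_i\ne r_i\}$ and $\delta=\varepsilon/(6R)$. A union bound gives $\mathbb P(\mu(Z)>\delta)\le|\mathcal R|e^{-\delta N}\le\varepsilon/2$.

Suppose $\mu(Z)\le\delta$. Both projections satisfy (13), so $\sum_Z|\pi_i-\hat\pi_i|\le2R\delta$. On $\mathcal C\cap\hat{\mathcal C}$, the difference $\pi_i-\hat\pi_i$ has one sign by (1). Both projections have accuracy $q$ under their own verifiers, so
$$\sum_{\mathcal C\cap\hat{\mathcal C}}|\pi_i-\hat\pi_i|=\big|\pi(\mathcal C\setminus\hat{\mathcal C})-\hat\pi(\hat{\mathcal C}\setminus\mathcal C)\big|\le2R\delta.$$
The same bound holds on $\mathcal B\cap\hat{\mathcal B}$. Thus $\mathrm{TV}(\hat\pi,\pi)\le3R\delta=\varepsilon/2$, and the expected error is at most $\varepsilon$.

**The lower bound.** Let $k=\lfloor K/2\rfloor$ and $R_-=R(k,q-2\varepsilon)$. We may assume $\varepsilon(1-p)R_->16$, since otherwise the bound is trivial. By (4) and continuity, there are $a\ge0$, positive numbers $x_1,\dots,x_m$ with $m\le k$, and $x\in[1/k,1]$ such that
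$$\sum_ix_i=p,\qquad\sum_iF_a(x_i)\le q-2\varepsilon,\qquad y:=F_a(x)\ge R_-x/2.$$
Set $n=\lceil2\varepsilon/y\rceil$ and $M=\lfloor(1-p)/(2nx)\rfloor$. Then
$$nx\le\frac{2(2\varepsilon+y)}{R_-}\le\frac4{R_-},\qquad M\ge\frac{(1-p)R_-}8-1,\qquad Mn<k.$$

The base policy has three parts:

- $m$ *visible* responses with probabilities $x_1,\dots,x_m$;
- $M$ disjoint blocks $Z_1,\dots,Z_M$, each with $n$ responses of probability $x$;
- the remaining $K-m-Mn\ge1$ responses, which share the remaining positive mass equally.

Verifier $j$ accepts the visible responses and $Z_j$. Its base accuracy is $p+nx\le p+\varepsilon/4<q$, so it is admissible.

Its projection gives $Z_j$ mass at least $2\varepsilon$. Indeed, if its multiplier is at least $a$, that mass is at least $ny\ge2\varepsilon$. Otherwise the visible responses have mass at most $q-2\varepsilon$, and $Z_j$ supplies the rest.

A sampler with error at most $\varepsilon$ must therefore output an element of $Z_j$ with probability at least $\varepsilon$ under verifier $j$. Lemma D.2 gives $N+1\ge\varepsilon M$, which proves the bound. The class has $M<K$ verifiers, and the bound passes to learners as noted in Section 2. □

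### C.5 Proof of Corollary 3.6

**The formula.** For $\beta\ge1$, apply Lemma D.3. It gives $R=\min\{K,q/p\}$ at $\beta=1$. For $\beta>1$, it gives $t\bar a=q^t-p^t$ and hence (5).

For $\beta<1$, the constraint in (4) excludes clipping. The unclipped map $F_a(x)=x(1-tax^t)^{-1/t}$ vanishes at zero and has increasing derivative $(1-tax^t)^{-1-1/t}$. Pad the $x_i$ with zeros to $K$ entries. Jensen's inequality shows that the equal choice $x_i=p/K$ is optimal, so $t\bar a=K^t(p^{-t}-q^{-t})$.

The ratio $F_{\bar a}(x)/x$ increases up to $x=(1+t\bar a)^{-1/t}$, where $F_{\bar a}$ reaches one. After that it equals $1/x$. Maximizing over $x\ge1/K$ proves (5).

**The consequences.** For fixed $\beta\ne1$, formula (5) gives $R=\Theta(K)$, and $K$ calls reveal the entire verifier. Part 1 follows from Theorem 3.5.

As $t\to0$, we have $|q^\theta-p^\theta|=(1+o(1))\,t\log(q/p)$. Under the hypotheses of part 2, $K^t=o(1/t)$ and $1/t=o(\log K)$. Hence $\log R=(1+o(1))K^t\log(q/p)$. Also $\lfloor K/2\rfloor^t\sim K^t$, so Theorem 3.5 gives part 2.

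For part 3, we show that $\log R=O(\log L)$ if and only if $K^t=O(\log L)$. For $t\ge1$, formula (5) gives $R\ge(q-p)K$. For $0<t\le1$, there are constants $c,C>0$ with $ct\le|q^\theta-p^\theta|\le Ct$. The upper bound gives $\log R\le CK^t$. For the converse, consider $Q=t^{-1}\log(1+ctK^t)$, which satisfies $\log R\ge\min\{\log K,Q\}$.

- If $ctK^t\le1$, then $Q\ge cK^t\log2$.
- If $ctK^t>1$ and $t\le L^{-1/2}$, then $Q\ge\sqrt L\log2$.
- If $t>L^{-1/2}$, then $Q\ge\log K+t^{-1}\log(ct)=(1-o(1))\log K$.

So $\log R=O(\log L)$ forces the first case and $K^t=O(\log L)$. The same argument applies to $R(\lfloor K/2\rfloor,q-2\varepsilon)$, where $\log\lfloor K/2\rfloor=L\log V-O(1)$. Theorem 3.5 completes the proof. □

### C.6 Proof of Proposition 3.7

Let $\gamma=q-p$ and $M=\lceil2(N+1)/\gamma\rceil=\Theta(N)$. Choose $c$ small enough that $K\ge4M$. Implicit constants depend on $\beta,p,q$. We use
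$$d(y,x)=\int_x^y(y-u)u^{\beta-2}\,du,\qquad d(\lambda y,\lambda x)=\lambda^\beta d(y,x).$$

In both constructions below, a visible set has base mass $p$, and there are $M$ disjoint blocks of base mass at most $1/M<\gamma$. Verifier $j$ accepts the visible set and block $j$.

By Lemma D.2, there is a $j$ for which the mean policy $\bar\pi=\mathbb E\hat\pi$ gives block $j$ mass at most $\gamma/2$. The visible set then has mass at least $p+\gamma/2$ under $\bar\pi$. By convexity, $\mathbb E\,\mathrm D_\beta(\hat\pi\|\pi^0)\ge\mathrm D_\beta(\bar\pi\|\pi^0)$.

We compare with the policy $\pi'$ that leaves the visible set unchanged, spreads $\gamma$ uniformly on block $j$, and spreads $1-q$ uniformly on the rest. It has accuracy $q$, so its divergence bounds the minimum from above.

**Case $\beta>1$.** Use one visible response. Give the other $K-1$ responses equal probability, and take blocks of size $n=\lfloor(K-1)/M\rfloor$. Then
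$$\mathrm D_\beta(\bar\pi\|\pi^0)\ge d(p+\gamma/2,p)=\Omega(1).$$
Since $d(y,x)\le\max\{x,y\}^\beta/t$, we have $\mathrm D_\beta(\pi'\|\pi^0)=O(n^{-t}+K^{-t})=O((N/K)^t)$.

**Case $\beta<1$.** Use $M$ singleton blocks of probability $x=(1-p)/M$, and $K-M$ equally likely visible responses. Jensen's inequality and homogeneity give
$$\mathrm D_\beta(\bar\pi\|\pi^0)\ge(K-M)^t\,d(p+\gamma/2,p)=\Omega(K^t).$$
Under $\pi'$, block $j$ costs $d(\gamma,x)\le\gamma x^{-t}/t=O(M^t)$. Each other block is rescaled by a factor bounded away from zero and infinity, and so costs $O(M^{-\beta})$. The total is $O(M^t)=O(N^t)$.

In both cases, the ratio is $\Omega((K/N)^t)$. □

### C.7 Proof of Corollary 3.8

Let $\psi(u)=e^{-u}\varphi''(e^{-u})$, which is positive and nonincreasing. Condition (6) says that $\psi(u)\ge c/\log(e+u)$ for some $c>0$ and all $u\ge0$.

**Complexity.** Put $U=\log K$ and $v=\log R$. By Lemma D.3, $\bar a$ is a positive constant independent of $K$, and
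$$\int_{U-v}^U\psi(u)\,du\le\bar a,\quad\text{with equality if }v<U.$$
Thus $v\le\bar a/\psi(U)$, and (6) gives $R\le(\log K)^{O(1)}$. For $\mathrm{KL}+\mathrm D_2$, we have $\psi\ge1$, so $v\le\bar a=\log(q/p)+q-p$.

Conversely, suppose $N^\star\le(\log K)^{O(1)}$. Theorem 3.5 gives $v\le C\log U$ for all large $K$, where $v$ and $\bar a$ are now taken at accuracy $q-2\varepsilon$. Then
$$\bar a\le v\,\psi(U-v)\le C\log U\cdot\psi(U/2).$$
Monotonicity of $\psi$ now gives (6).

**Entropy.** Consider a regular family, and let $\rho=\pi^{\varphi,q}(\cdot\mid\mathcal C)$. Lemma D.3 with $p=q_0$ bounds the multiplier by $\chi(1)-\chi(1/A)$. The log-gain of a correct response $i$ is at most $a/\psi(S_i)$. By (6) and $q\ge q_0$,
$$\rho_i\le\rho_i^0\,(e+S_i)^{C}$$
for a constant $C$.

Let $X=S-H$. Regularity gives $H\le AL$ and $\mathbb E_{\rho^0}|X|^k=O(L^{k/2})$ for each fixed $k$. By Cauchy–Schwarz, for every $u\ge0$,
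$$\mathbb E_\rho X\le u+\mathbb E_{\rho^0}\big[X(e+S)^C\mathbf 1\{X>u\}\big]\le u+L^{O(1)}e^{-u^2/(2AL)}.$$
Taking $u$ to be a large multiple of $\sqrt{L\log L}$ gives $\mathbb E_\rho X\le O(\sqrt{L\log L})$.

The entropy of $\rho$ is at most $-\sum_i\rho_i\log\rho_i^0=\mathbb E_\rho S+\log q_0$. The entropy of $\rho^0$ equals $\mathbb E_{\rho^0}S+\log q_0$. Their difference is at most $\mathbb E_\rho X-\mathbb E_{\rho^0}X\le O(\sqrt{L\log L})$. □

## D SUPPORTING LEMMAS

### D.1 Closed Form of the Projection

**Lemma D.1.** *For $q\in(q_0,1)$, the projection exists, is unique, and has the form (1).*

*Proof.* The sum $\sum_{\mathcal C}F_a(\pi_i^0)$ is continuous in $a$. It equals $q_0$ at $a=0$ and tends to $|\mathcal C|\ge1$ as $a\to\infty$. So it equals $q$ at some $a>0$. Similarly, $\sum_{\mathcal B}F_{a'}(\pi_j^0)=1-q$ at some finite $a'<0$.

The resulting policy is feasible. Coordinate by coordinate, it uniquely minimizes $\mathrm D_\varphi(\pi\|\pi^0)-a\pi(\mathcal C)-a'\pi(\mathcal B)$ over $[0,1]^K$. The last two terms are constant on the feasible set. □

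### D.2 Searching for a Hidden Block

**Lemma D.2.** *Let $Z_0,Z_1,\dots,Z_M$ be disjoint sets of responses, and let verifier $j\ge1$ accept $Z_0\cup Z_j$. If an $N$-call sampler has output law $\nu^j$ under verifier $j$, then $\sum_{j=1}^M\nu^j(Z_j)\le N+1$.*

*Proof.* Fix the sampler's randomness and run it against the verifier that accepts only $Z_0$, stopping it if it attempts more than $N$ calls. Its calls and its output meet at most $N+1$ blocks. If they miss $Z_j$, the run under verifier $j$ is identical and does not output an element of $Z_j$. Sum over $j$ and average over the randomness. □

### D.3 Equalizing Potentials

**Lemma D.3.** *For an equalizing potential and $a\ge0$, the ratio $F_a(x)/x$ is nonincreasing in $x$. Moreover, $\bar a=\chi(q)-\chi(p)$ and $R(K,q)=K\,F_{\bar a}(1/K)$.*

*Proof.* With $\psi(u)=e^{-u}\varphi''(e^{-u})$ and $x=e^{-S}$,
$$\log\frac{F_a(x)}x=\max\Big\{v\in[0,S]:\int_{S-v}^S\psi(u)\,du\le a\Big\}.$$
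Since $\psi$ is nonincreasing, both constraints relax as $S$ grows. This proves the first claim and the formula for $R$.

If positive numbers $x_i$ sum to $p$, the first claim gives $\sum_iF_a(x_i)\ge F_a(p)$, with equality for a single number. Finally, $F_a(p)\le q$ holds exactly when $a\le\chi(q)-\chi(p)$. □
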